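# Complexity analysis of a randomized proximal point algorithm for metrically regular mappings of bounded compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper bounds the cost of solving $0\in T(x):=F(x)-K$, where $F:\mathbb R^n\to\mathbb R^m$ is $L$-Lipschitz and $K$ is closed and convex. No monotonicity or smoothness is required. We assume that metric regularity with constant $\kappa$ is realized by vector fields that preserve densities lying between $1$ and $\Delta$. This holds, for example, for metrically regular square systems whose Jacobian determinant has one sign and varies by a factor of at most $\Delta$. We prove that a randomized proximal point algorithm reduces the residual by a factor $\varepsilon$ with an expected number**

$$O\big(n\Delta(\kappa L)^4\log^2(2n\Delta\kappa L)\,\log(1/\varepsilon)\big)$$

**of residual evaluations. A family with $m=1$ shows that the linear dependence on $\Delta$ is optimal up to logarithmic factors. Deterministic algorithms need a number of evaluations of $F$ exponential in $n$, even when $m=n$, $\Delta=1$ and $\kappa L=8$.**

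## I. Introduction

Our subject is the cost of solving the inclusion

$$0\in T(x),\qquad T(x)=F(x)-K, \tag{I.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is Lipschitz and $K\subset\mathbb R^m$ is nonempty, closed and convex. This format covers nonsmooth systems of equations and inequalities. Cost is measured in evaluations of the residual $f(x)=d(0,T(x))$.

The proximal point algorithm of Martinet [15] and Rockafellar [19] finds zeros of maximal monotone mappings, and it has been extended to weaker forms of monotonicity (see, e.g., [17], [13]). Aragón Artacho, Dontchev and Geoffroy [2] assumed metric regularity instead. Matsushita and Xu [16] then treated the relaxed iteration

$$0\in g_k(y_k)-g_k(x_k)+T(y_k),\qquad x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k. \tag{I.2}$$

For $0\le\alpha_k\le\bar\alpha<1$, they obtained a convergent sequence near a solution $\bar x$ when the supremum of the Lipschitz constants of the $g_k$ is below $1/(2\operatorname{reg}T(\bar x|0))$. Under this condition $g_k+T$ is only a small perturbation of $T$. Each step of (I.2) is therefore a problem of the same kind as (I.1), and it remains to ask when a regular inclusion can be solved at reasonable cost.

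The usual methods do not answer this question. Newton-type methods rely on smoothness (see [20] for recent complexity bounds), or on semismoothness and nonsingular generalized Jacobians [18]. General Lipschitz equations admit exponential lower bounds [9]. Methods for Lipschitz minimization find approximately Clarke stationary points [21], but such a point of $f$ can be far from every solution even when $T$ is metrically regular (Example 2.4).

In this paper we introduce a second constant besides the regularity constant $\kappa$. Metric regularity lets us move any single point so that its residual decreases. We ask that all points can be moved simultaneously, with volume compressed by a factor of at most $\Delta$ (Definition 2.1). Our results are as follows.

- Under this assumption, a randomized proximal point algorithm converges linearly. Its cost is nearly linear in $n$ and $\Delta$, and polynomial in $\kappa L$ (Theorem 3.1).
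- For a metrically regular square system, it suffices that the scalar function $\det DF$ has one sign and controlled oscillation. No continuity of the matrix $DF$ is needed (Theorem 3.2).
- The factor $\Delta$ is necessary up to logarithms, already for $m=1$ (Theorem 4.1). Randomization is necessary even for square systems with constant determinant (Theorem 4.2).

Several tools come from the theory of sampling. Our inner iteration is the proximal sampler of Lee, Shen and Tian [14], analyzed under Poincaré inequalities in [4]. Implementing its step by approximate rejection and Gaussian concentration follows [8], [7]. Zhang, Liang and Charikar [22] used vector fields to bound Cheeger constants and hitting times of Langevin dynamics. Abbasi-Yadkori et al. [1] observed that volume-preserving bi-Lipschitz homeomorphisms transport isoperimetric inequalities, and used this for sampling. These last two works are the closest precedents. Our condition is local, allows discontinuous fields and noninjective or underdetermined systems, and survives small Lipschitz perturbations of $F$.

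## II. Preliminaries

Norms are Euclidean, $B_r(a)$ is the closed ball with center $a$ and radius $r$, and $|A|$ is the volume of a set $A$. Derivatives of Lipschitz mappings are understood almost everywhere. The mapping $T$ is *metrically regular* at $\bar x$ for $\bar y\in T(\bar x)$ if, for some $\kappa>0$,

$$d(x,T^{-1}(y))\le\kappa\, d(y,T(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y). \tag{II.1}$$

We write $\operatorname{reg}T(\bar x|\bar y)$ for the infimum of these constants.

Let $P_K$ be the projection onto $K$, and let $E_K$ be the set of unit vectors normal to $K$ at some point. For $K=\{0\}$ this is the whole unit sphere. Outside $K$, the function $d(\cdot,K)$ is differentiable, with gradient $(w-P_Kw)/d(w,K)\in E_K$ at $w$. The mapping $I-P_K$ is nonexpansive.

**Definition 2.1:** The mapping $T$ in (I.1) is *$(\kappa,\Delta)$-regular* on an open set $U$ if for every $e\in E_K$ there are measurable functions $V:U\to\mathbb R^n$ and $\rho:U\to[1,\Delta]$ such that

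$$\|V(x)\|\le\kappa,\qquad \langle e,DF(x)V(x)\rangle\ge1\quad\text{for a.e. }x\in U, \tag{II.2}$$

and $\operatorname{div}(\rho V)=0$, in the sense that

$$\int\rho\,\langle V,\nabla u\rangle\,dx=0\quad\text{for all Lipschitz }u\text{ with compact support in }U. \tag{II.3}$$

We call $\Delta$ the *compression constant*. In the theory of transport equations such fields are called nearly incompressible. If $F$ is $L$-Lipschitz, (II.2) forces $\kappa L\ge1$.

The first lemma justifies the name. Its proof uses Ekeland's principle in the standard way (cf. [10]).

**Lemma 2.2:** *If $T$ is $(\kappa,\Delta)$-regular on $U$, then $\operatorname{reg}T(\bar x|\bar y)\le\kappa$ for all $\bar x\in U$ and $\bar y\in T(\bar x)$.*

*Proof:* Let $\kappa'>\kappa$ and $f_y(x)=d(F(x)-y,K)$. For $(x,y)$ near $(\bar x,\bar y)$, Ekeland's principle gives $x'\in U$ with $\|x'-x\|\le\kappa'f_y(x)$ that minimizes $f_y+\|\cdot-x'\|/\kappa'$. It suffices to show that $f_y(x')=0$.

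Suppose not. Let $e$ be the gradient of $d(\cdot,K)$ at $F(x')-y$, and take $1/\kappa'<c<1/\kappa$. Then

$$q(w)=\langle e,F(w)-F(x')\rangle+c\|w-x'\|$$

has a strict local minimum at $x'$. For small $\delta>0$, define $u=\max\{\delta-q,0\}$ near $x'$ and $u=0$ elsewhere. This function is Lipschitz with compact support in $U$. The field associated with $e$ satisfies $\langle V,\nabla u\rangle\le c\kappa-1<0$ a.e. on $\{u>0\}$, while $\nabla u=0$ a.e. elsewhere. This contradicts (II.3). ■

The next lemma supplies examples.

**Lemma 2.3:** *Let $F=\Phi\circ H+g$, where $H:\mathbb R^n\to\mathbb R^n$ and $\Phi,g:\mathbb R^n\to\mathbb R^m$ are Lipschitz. Assume that:*

(i) *for some $\delta\neq0$, we have $\|DH^{-1}\|\le\kappa_1$ and $1\le(\det DH)/\delta\le\Delta$ a.e. in $U$, where $DH^{-1}$ is the inverse matrix;*

(ii) *$D\Phi$ lies a.e. in a compact convex set $\mathcal A$ with $\|A^{\mathsf T}e\|\ge1/\kappa_2$ for all $A\in\mathcal A$ and $e\in E_K$;*

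(iii) *$g$ has a Lipschitz constant $\lambda<1/(\kappa_1\kappa_2)$.*

*Then $T$ is $(\kappa,\Delta)$-regular on $U$ with $\kappa=\kappa_1\kappa_2/(1-\lambda\kappa_1\kappa_2)$.*

*Proof:* Given $e\in E_K$, let $w$ be the element of least norm in $\{A^{\mathsf T}e:A\in\mathcal A\}$, and put $v=w/\|w\|^2$. Then $\|v\|\le\kappa_2$ and $\langle e,Av\rangle\ge1$ for all $A\in\mathcal A$. Define

$$V=\frac{DH^{-1}v}{1-\lambda\kappa_1\kappa_2},\qquad\rho=\frac{\det DH}{\delta}.$$

By the area formula and (i), the preimage under $H$ of a null set meets $U$ in a null set. Hence the chain rule holds a.e. in $U$, and (II.2) follows.

The field $\rho V$ is a constant multiple of $\operatorname{adj}(DH)v$. For smooth $H$ this field is divergence free by the Piola identity [6, Section 8.1]. Mollification and dominated convergence give (II.3) for Lipschitz $H$. ■

Taking $H=I$ shows that Clarke's rank condition [5], in the uniform form (ii), gives $\Delta=1$. In particular this covers strongly monotone Lipschitz mappings. The next example lies outside Clarke's condition.

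**Example 2.4:** On $\mathbb C=\mathbb R^2$, let $\omega(w)=w^2/|w|$ and $\omega(0)=0$. Off the origin, $D\omega$ has singular values $1$ and $2$ and determinant $2$. Thus $F=\omega-1$, with $K=\{0\}$, is $(1,1)$-regular. It is not injective near $0$. Its residual is even, so $0$ is a Clarke stationary point with residual $1$.

Finally, let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. If $G$ is $\ell$-Lipschitz and $\mathbb EG(\xi)=0$, then [3, Theorems 5.5 and 5.6]

$$\mathbb Ee^{\theta G(\xi)}\le e^{\theta^2\ell^2/2}\quad(\theta\in\mathbb R),\qquad \mathbb P(G(\xi)\ge c)\le e^{-c^2/(2\ell^2)}\quad(c>0). \tag{II.4}$$

**Lemma 2.5:** *Let $G:\mathbb R^n\to\mathbb R$ be $\ell$-Lipschitz with $0<\ell\le1$, and let $\nu$ be the probability measure with density proportional to $e^{-G(\xi)-\|\xi\|^2/2}$. Draw a standard Gaussian vector $\xi_0$. Then draw independent standard Gaussian vectors $\xi$, accepting each with probability $\min\{1,e^{G(\xi_0)-G(\xi)-2}\}$, and return the first one accepted.*

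*This procedure uses at most $70$ evaluations of $G$ in expectation. The law of its output is within $4e^{-1/(2\ell^2)}$ of $\nu$ in total variation.*

*Proof:* We may assume $\mathbb EG=0$. Put $G_0=G(\xi_0)$. By (II.4), $\mathbb E|G|\le\ell\le1$. Jensen's inequality shows that, given $\xi_0$, the acceptance probability is at least $e^{-3-|G_0|}$. The expected number of evaluations is therefore at most $1+2e^{7/2}<70$.

Given $\xi_0$, the output has density proportional to $\min\{e^{2-G_0},e^{-G}\}$ relative to the Gaussian measure. If $G_0\le1$, this function equals $e^{-G}$ on $\{G\ge-1\}$, and its integral is at most $\mathbb Ee^{-G}$. The output law then dominates $\nu$ on that set, so its distance from $\nu$ is at most $\nu(G<-1)$. Since $\mathbb Ee^{-G}\ge1$, taking $\theta=\ell^{-2}-1$ gives

$$\nu(G<-1)\le\mathbb Ee^{-G-\theta(G+1)}\le e^{1-1/(2\ell^2)}.$$

Adding $\mathbb P(G_0>1)\le e^{-1/(2\ell^2)}$ completes the proof. ■

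## III. Convergence theorem

We begin by describing the algorithm. Its input consists of $x_0$, the numbers $L,\kappa,\Delta$, and a routine that evaluates $f$. The fields $V$ and densities $\rho$ are not needed. Put

$$\chi=\kappa L,\qquad b=20+2\log(n\Delta\chi^2),\qquad N=\lceil3200\,n\Delta\chi^2b^2\rceil. \tag{III.1}$$

Let $a=x_k$. If $f(a)=0$, set $x_{k+1}=a$. Otherwise define

$$t=\frac{f(a)}{256\chi^2},\qquad\tau=\frac{t}{4nb},\qquad s=\frac{\tau}{L\sqrt{8b}},\qquad h(z)=f(z)-f(a)+\frac{\|z-a\|}{4\kappa}.$$

A *trial* starts from a uniformly distributed point $z_0\in B_{t/(4L)}(a)$ and computes

$$y_j=z_{j-1}+s\xi_j,\qquad z_j=y_j+s\xi_j',\qquad j=1,\dots,N. \tag{III.2}$$

Here $\xi_j$ is a fresh standard Gaussian vector, and $\xi_j'$ is produced by Lemma 2.5 with $G(\xi)=h(y_j+s\xi)/\tau$. Thus $z_j$ approximately follows the law $\Pi_{y_j}$, where

$$\Pi_y(dz)\ \propto\ \exp\Big(-\frac1\tau\Big[h(z)+\frac{\tau}{2s^2}\|z-y\|^2\Big]\Big)\,dz. \tag{III.3}$$

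This is a proximal step for $h$, with sampling in place of minimization. The trial *succeeds* if some $z_j$ with $j\ge1$ satisfies

$$f(z_j)\le f(a)-\max\Big\{t,\ \frac{\|z_j-a\|}{8\kappa}\Big\}. \tag{III.4}$$

Independent trials are run until one succeeds, and $x_{k+1}$ is the first point that passes (III.4).

Our main result is the following.

**Theorem 3.1:** *Let $T$ be as in (I.1), with $F$ being $L$-Lipschitz. Let $f(x_0)>0$, and let $U$ be the open ball with center $x_0$ and radius $8\kappa f(x_0)$. Assume that $T$ is $(\kappa,\Delta)$-regular on every open ball in $U$ of radius at most $f(x_0)/(8\kappa L^2)$. Then, almost surely, $\{x_k\}$ is well defined and converges to a solution $x^*$ of (I.1), with*

$$f(x_{k+1})\le\Big(1-\frac1{256\chi^2}\Big)f(x_k),\qquad\|x_k-x^*\|\le8\kappa f(x_k). \tag{III.5}$$

*Each iteration uses at most $140N$ evaluations of $f$ in expectation. Consequently, for $0<\varepsilon\le1/2$, the expected number of evaluations needed to reach $f(x_k)\le\varepsilon f(x_0)$ is at most*

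$$C\,n\Delta\chi^4\log^2(2n\Delta\chi)\,\log(1/\varepsilon), \tag{III.6}$$

*where $C$ is an absolute constant.*

*Proof:* Fix $a$ with $f(a)>0$, and put

$$r=32\kappa t=\frac{f(a)}{8\kappa L^2},\qquad p=2nb,\qquad\Omega=B_{r/2}(a).$$

Suppose that $T$ is $(\kappa,\Delta)$-regular on the interior $O$ of $B_r(a)$. In Steps 1–4 we show that a trial at $a$ succeeds with probability at least $1/2$.

We first record some numerical facts. With $X=n\Delta\chi^2\ge1$, we have $b\le20\sqrt X$ and $e^b=e^{20}X^2$. Hence

$$Ne^{-b}\le\frac1{100},\qquad64\chi\le e^b,\qquad4\Delta\le e^b. \tag{III.7}$$

Moreover, $t/\tau=2p$, $r=64\kappa p\tau$, and $r/(4s)=16\chi p\sqrt{8b}\ge\sqrt n+2p$. Applying (II.4) to the norm gives

$$\eta:=\mathbb P(s\|\xi\|\ge r/4)\le e^{-2p^2}\le e^{-b}. \tag{III.8}$$

Since $\chi\ge1$, the function $h$ is $2L$-Lipschitz.

*Step 1. A weighted inequality.* We have $f>0$ on $O$. Put $e(x)=(F(x)-P_KF(x))/f(x)$ there, so that $\nabla f=DF^{\mathsf T}e(x)$ a.e. As $I-P_K$ is nonexpansive,

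$$\|e(x)-e(a)\|\le\frac{2Lr}{f(a)}=\frac1{4\chi}.$$

Let $V$ and $\rho$ correspond to $e(a)$ in Definition 2.1. Since $\|DF\,V\|\le\chi$ and $\|V\|\le\kappa$,

$$\langle\nabla h,V\rangle\ge1-\tfrac14-\tfrac14=\tfrac12\quad\text{a.e. in }O.$$

Let $\pi=e^{-h/\tau}$, and let $u$ be Lipschitz with compact support in $O$. Applying (II.3) to $u^2\pi$, we obtain

$$\frac1{2\tau}\int\rho\pi u^2\le\frac1\tau\int\rho\pi u^2\langle\nabla h,V\rangle=2\int\rho\pi u\langle\nabla u,V\rangle\le2\kappa\int\rho\pi|u|\,\|\nabla u\|.$$

By the Cauchy–Schwarz inequality, $\int\rho\pi u^2\le16\kappa^2\tau^2\int\rho\pi\|\nabla u\|^2$. Since $1\le\rho\le\Delta$, it follows that

$$\int\pi u^2\le\Lambda\int\pi\|\nabla u\|^2,\qquad\Lambda=16\Delta\kappa^2\tau^2. \tag{III.9}$$

*Step 2. The exact chain leaves $\Omega$ quickly.* Call a trial *exact* if each $z_j$ is drawn from $\Pi_{y_j}$ itself. Let $\gamma$ be the density of $s\xi$, and let $\mu=\pi*\gamma$. This function is finite, positive and continuous because $h$ is Lipschitz. The law $\Pi_y$ has density $\pi(z)\gamma(y-z)/\mu(y)$.

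In an exact trial, $\{y_j\}$ is a Markov chain. Its transition operator, killed outside $\Omega$, acts on $L^2(\Omega,\mu\,dy)$ by

$$(R\phi)(y)=\int(\phi*\gamma)(z)\,\Pi_y(dz),\qquad y\in\Omega,$$

where $\phi$ is extended by zero. The identity

$$\langle\psi,R\phi\rangle_\mu=\int\pi\,(\psi*\gamma)(\phi*\gamma)$$

shows that $R$ is self-adjoint and positive semidefinite. We claim that

$$\|R\|\le1-\frac1{513\,b\Delta\chi^2}. \tag{III.10}$$

Let $\|\phi\|_\mu=1$. Put $u=\phi*\gamma$, $w=\phi^2*\gamma$ and $q=\langle\phi,R\phi\rangle_\mu$. Then $\int\pi w=1$ and $\int\pi u^2=q$. The function $u$ is smooth, and for every unit vector $v$,

$$s\langle\nabla u(z),v\rangle=\mathbb E\big[(\phi(z+s\xi)-u(z))\langle\xi,v\rangle\big].$$

Hence $s^2\|\nabla u\|^2\le w-u^2$. Since $\phi$ vanishes outside $\Omega$, the Cauchy–Schwarz inequality also gives $u(z)^2\le\eta w(z)$ whenever $\|z-a\|\ge3r/4$.

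Choose an $(8/r)$-Lipschitz function $\zeta$ with values in $[0,1]$, equal to $1$ on $B_{3r/4}(a)$ and to $0$ outside $B_{7r/8}(a)$. Applying (III.9) to $\zeta u$, we get

$$\begin{aligned}
q&\le\int\pi(\zeta u)^2+\eta\\
&\le2\Lambda\int\pi\|\nabla u\|^2+2\Lambda\int\pi u^2\|\nabla\zeta\|^2+\eta\\
&\le\frac{2\Lambda}{s^2}(1-q)+\Big(\frac{128\Lambda}{r^2}+1\Big)\eta.
\end{aligned}$$

Here $2\Lambda/s^2=256\,b\Delta\chi^2$ and $128\Lambda/r^2=\Delta/(2p^2)$. By (III.7) and (III.8), the last term is at most $1/2$. Thus $(1-q)(1+256\,b\Delta\chi^2)\ge1/2$, which proves (III.10). By the choice of $N$,

$$\|R\|^{N-1}\le e^{-6nb}=e^{-3p}. \tag{III.11}$$

*Step 3. Three unlikely events.* On $B_{t/(4L)}(a)$ we have $h\le t/2$, and so $\pi\ge e^{-p}$. The density of $z_0$ is therefore at most $C_0\pi$, where $C_0=e^p/|B_{t/(4L)}(a)|$. By (III.7),

$$C_0|\Omega|=e^p(64\chi)^n\le e^{3p/2}.$$

Consider an exact trial. If $z_{j-1}$ has density at most $C_0\pi$, then $y_j$ has density at most $C_0\mu$. The pair $(y_j,z_j)$ then has density at most $C_0\pi(z)\gamma(y-z)$, so $z_j$ again has density at most $C_0\pi$. By induction, these bounds hold for all $j$. Define the events

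- $A_1$: $s\|\xi_j\|\ge r/4$ for some $j\le N$;
- $A_2$: $y_j\in\Omega$ and $h(z_j)>t$ for some $j\le N$;
- $A_3$: $y_1,\dots,y_N\in\Omega$ and $h(z_N)>-t$.

By (III.8), $\mathbb P(A_1)\le Ne^{-b}$. The bound on the joint density gives

$$\mathbb P(A_2)\le NC_0|\Omega|e^{-2p}\le Ne^{-p/2}\le Ne^{-b}.$$

For $A_3$, let $\phi$ be the density of $y_1$ divided by $\mu$, and let $\psi(y)=\Pi_y(h>-t)$, both restricted to $\Omega$. Then

$$\|\phi\|_\mu^2\le C_0,\qquad\|\psi\|_\mu^2\le\int_\Omega\psi\mu\le|\Omega|e^{2p}.$$

By the Markov property and (III.11),

$$\mathbb P(A_3)=\langle\phi,R^{N-1}\psi\rangle_\mu\le e^{7p/4}e^{-3p}\le e^{-b}.$$

*Step 4. Success of a trial.* Suppose that none of $A_1,A_2,A_3$ occurs. If all $y_j$ lie in $\Omega$, then $h(z_N)\le-t$, and $z_N$ passes (III.4).

Otherwise, let $j$ be the first index with $y_j\notin\Omega$, and put $z=z_{j-1}$. Since $A_1$ fails, $\|z-a\|>r/4=8\kappa t$. In particular $j\ge2$. Since $y_{j-1}\in\Omega$ and $A_2$ fails, $h(z)\le t$. Consequently,

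$$f(z)-f(a)\le t-\frac{\|z-a\|}{4\kappa}\le-\frac{\|z-a\|}{8\kappa}\le-t,$$

and $z$ passes (III.4). An exact trial thus fails with probability at most $3Ne^{-b}$.

The functions $G$ used in (III.2) are $(2b)^{-1/2}$-Lipschitz. By Lemma 2.5, the laws of an actual and an exact trial differ by at most $4Ne^{-b}$ in total variation. An actual trial therefore fails with probability at most $7Ne^{-b}<1/2$. It uses at most $70N$ evaluations in expectation. As the trials are independent, the iteration terminates almost surely, at an expected cost of at most $140N$.

*Step 5. Convergence.* Suppose that $x_0,\dots,x_k$ have been constructed. By (III.4),

$$\|x_{i+1}-x_i\|\le8\kappa\big(f(x_i)-f(x_{i+1})\big),\qquad i<k. \tag{III.12}$$

Hence $\|x_k-x_0\|\le8\kappa(f(x_0)-f(x_k))$. If $f(x_k)>0$, the radius $r$ at $a=x_k$ is at most $8\kappa f(x_k)$ and at most $f(x_0)/(8\kappa L^2)$. So $O\subset U$, the hypothesis applies to $O$, and $x_{k+1}$ is well defined almost surely.

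The first inequality in (III.5) follows from (III.4) and the definition of $t$. Summing (III.12) shows that $\{x_k\}$ converges and gives the second inequality. The limit has residual zero, so it solves (I.1). Finally, $\lceil256\chi^2\log(1/\varepsilon)\rceil$ iterations reach the required accuracy, which gives (III.6). ■

If $T$ is $(\kappa,\Delta)$-regular on a neighborhood of a solution $\bar x$, the regularity hypothesis holds for every $x_0$ close enough to $\bar x$. If it is $(\kappa,\Delta)$-regular on $\mathbb R^n$, the convergence is global.

For $m=n$ and $K=\{0\}$, we obtain a statement in which no vector fields appear.

**Theorem 3.2:** *Let $F:\mathbb R^n\to\mathbb R^n$ be $L_0$-Lipschitz with $F(x_0)\ne0$, and let $U$ be the open ball with center $x_0$ and radius $8\kappa\|F(x_0)\|$. Assume that $\operatorname{reg}F(x|F(x))\le\kappa$ for all $x\in U$. Assume also that, for some $\Delta_0\ge1$ and $M\ge0$,*

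$$0<\frac{\det DF(x)}{\det DF(x')}\le\Delta_0\,e^{M\|x-x'\|} \tag{III.13}$$

*for all $x,x'$ in a subset of $U$ of full measure. Then the conclusions of Theorem 3.1 hold for the equation $F(x)=0$, with*

$$\Delta=2\Delta_0,\qquad L^2=L_0^2+M\|F(x_0)\|/\kappa.$$

*Proof:* Let $F$ be differentiable at $x\in U$, let $\|w\|=1$, and let $\kappa'>\kappa$. For small $\theta>0$, metric regularity gives $x_\theta$ with $F(x_\theta)=F(x)+\theta w$ and $\|x_\theta-x\|\le\kappa'\theta$. Any cluster point $v$ of $(x_\theta-x)/\theta$ as $\theta\to0$ satisfies $DF(x)v=w$ and $\|v\|\le\kappa'$. Hence $\|DF(x)^{-1}\|\le\kappa$.

On a ball in $U$ of radius at most $\|F(x_0)\|/(8\kappa L^2)$, the ratio in (III.13) is at most $e^{1/4}\Delta_0\le\Delta$. Apply Lemma 2.3 on each such ball with $H=F$, $\Phi=I$ and $g=0$, and then apply Theorem 3.1. ■

The determinant of a bi-Lipschitz homeomorphism of $\mathbb R^n$ has one sign, because its local degree is constant. In particular, a volume-preserving homeomorphism with bounded bi-Lipschitz constant can be inverted with $O(n\log^2(2n)\log(1/\varepsilon))$ expected evaluations of the scalar residual.

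## IV. Lower bounds

In this section, an algorithm evaluates $F$ itself at $Q$ adaptively chosen points and then outputs a point. We take $K=\{0\}$. Both proofs hide a direction in high dimension. This is a standard device; see [12], [11] for its use in nonsmooth minimization.

Put $\vartheta=\sqrt{15}/4$. If $v$ is uniform on the unit sphere of $\mathbb R^n$, then for every $x$,

$$\mathbb P\big(\langle v,x\rangle>\|x\|/4\big)\le\vartheta^{\,n}. \tag{IV.1}$$

Indeed, for $\|x\|=1$, the sector $\{w\in B_1(0):\langle w,x\rangle\ge\|w\|/4\}$ is contained in $B_\vartheta(x/4)$.

**Theorem 4.1:** *Let $n\ge2$ and $\Delta=3\vartheta^{-n}$. There is a family of $6$-Lipschitz functions $F:\mathbb R^n\to\mathbb R$, each $(2n,\Delta)$-regular on $\mathbb R^n$ with $F(0)=1$, that has the following property. If a randomized algorithm outputs a point with $|F(x)|<1$ with probability at least $1/2$ for every member of the family, then $Q\ge\Delta/6-1$.*

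*Proof:* For a unit vector $v$, let

$$F_v(x)=1+\min\{\|x\|,\ 2\|x\|-4\langle v,x\rangle\}.$$

For $x\neq0$, write $\hat x=x/\|x\|$ and $c=\langle v,\hat x\rangle$. Let $\beta(c)=c+1/n$ on $[-1/n,1/4]$ and $\beta(c)=0$ elsewhere. Define

$$W=v-\beta(c)\hat x,\qquad\rho=\exp\Big((n-1)\int_{-1}^c\frac{\beta(\theta)}{1-\theta^2}\,d\theta\Big).$$

Then $\|W\|\le2$. Where $c<1/4$, we have $\langle\nabla F_v,W\rangle=c-\beta(c)\le-1/n$. Where $c>1/4$, we have $\langle\nabla F_v,W\rangle=2c-4\le-2$. Thus $V=\mp nW$ satisfies (II.2) for $e=\pm1$, with $\kappa=2n$.

Since $\langle v,\nabla c\rangle=(1-c^2)/\|x\|$ and $\rho\beta$ is constant along rays,

$$\operatorname{div}(\rho v)=\frac{(n-1)\rho\beta}{\|x\|}=\operatorname{div}(\rho\beta\hat x)$$

as distributions off the origin. The fields are bounded and $n\ge2$, so the origin contributes nothing, and (II.3) holds. Also,

$$0\le\log\rho\le n\int_0^{1/4}\frac{\theta\,d\theta}{1-\theta^2}+\int_{-1/2}^{1/4}\frac{d\theta}{1-\theta^2}\le\log\vartheta^{-n}+1.$$

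Hence $1\le\rho\le\Delta$.

Now fix the random choices of the algorithm and run it on $1+\|x\|$. Take $v$ uniformly at random. By (IV.1), with probability at least $1-(Q+1)\vartheta^n$, all queries and the output satisfy $\langle v,x\rangle\le\|x\|/4$. In that event the run on $F_v$ is identical, and its output has $F_v(x)\ge1$. Averaging over the random choices of the algorithm gives $(Q+1)\vartheta^n\ge1/2$. ■

For this family, $n$ and $\chi$ are $O(\log\Delta)$. Theorem 3.1 therefore halves the residual with $O(\Delta\log^7\Delta)$ expected evaluations, which matches the lower bound up to logarithmic factors.

**Theorem 4.2:** *Let $n\ge3$ and $(Q+2)^2<\vartheta^{-(n-1)}$. For every deterministic algorithm with $Q$ evaluations, there is a $4$-Lipschitz mapping $F:\mathbb R^n\to\mathbb R^n$ that is $(2,1)$-regular on $\mathbb R^n$, with $\det DF=2$ a.e. and $\|F(0)\|=1$, for which the output $x$ satisfies $\|F(x)\|\ge1$.*

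*Proof:* Write $x=(\theta,w)\in\mathbb R\times\mathbb R^{n-1}$, and answer each query by $(1+|\theta|,w)$. Let $Z$ consist of the origin, the queries and the output. By (IV.1) and a union bound over ordered pairs, there is a unit vector $v\in\mathbb R^{n-1}$ such that

$$|\langle v,w-w'\rangle|\le\|w-w'\|/4\quad\text{for all }(\theta,w),(\theta',w')\in Z.$$

Use coordinates $w=(z,u)$, where $z=\langle v,w\rangle$ and $u\in v^\perp$. On $Z$ we then have $|z-z'|\le\|u-u'\|/\sqrt{15}$. Thus $z=\psi(u)$ on $Z$ for a $(1/3)$-Lipschitz function $\psi$, which extends to $v^\perp$ with the same constant. With $\omega$ as in Example 2.4, define

$$S(\theta,z,u)=(\theta,z-\psi(u),u),\qquad H(\theta,z,u)=(\omega(\theta,z),u),$$

$$F=S^{-1}\circ H\circ S+(1,0,0).$$

Both $S$ and $S^{-1}$ are $(4/3)$-Lipschitz with determinant $1$. So $F$ is $4$-Lipschitz, and a.e. we have $\det DF=2$ and $\|DF^{-1}\|\le2$. By Lemma 2.3, $F$ is $(2,1)$-regular.

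Since $\omega(\theta,0)=(|\theta|,0)$, we have $F(\theta,w)=(1+|\theta|,w)$ on $Z$. Hence $F$ agrees with all the answers, $\|F(0)\|=1$, and the output has residual at least $1$. ■

On the class in Theorem 4.2, our randomized algorithm halves the residual with $O(n\log^2n)$ expected evaluations, so randomization gives an exponential gain. We do not claim that the power of $\chi$ in (III.6) is optimal, or that the lower bound of Theorem 4.1 holds for square systems.
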